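# Worst-Case and Instance-Wise Optimal Utility Elicitation in Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many standard gamble queries are needed to find a policy with regret at most $\delta$ in a decision tree, when the utility function is only known to be monotone. For a tree with $n_T$ nodes, Benabbou and Perny obtained a polynomial-time procedure asking $O(n_T\log(n_T/\delta))$ queries. We first give a polynomial-time algorithm whose number of queries is optimal in the worst case up to a constant factor, even among randomized procedures, and is logarithmic in $n_T$ for fixed $\delta$. On every instance, the same algorithm is within two logarithmic factors of the smallest proof of near-optimality based on utility intervals. Then we consider unrestricted minimax regret proofs. If the utilities of $C$ unknown outcomes suffice to prove regret $\delta/3$, we show that $\tilde O(\sqrt{C/\delta})$ queries achieve regret $\delta$. For deterministic procedures this bound is tight up to logarithms, and it cannot be reached in polynomial time unless P = NP.

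## 1 Introduction

Incremental elicitation rests on the observation that a good decision can often be identified long before the preferences of the Decision Maker (DM) are known. Minimax regret provides a stopping rule for this purpose, and query strategies built on it perform well in experiments, see e.g., [Wang and Boutilier, 2003; Boutilier *et al.*, 2006; Regan and Boutilier, 2009]. For sequential decisions under risk, Benabbou and Perny [2017] proposed an interactive backward induction, called BP hereafter. Their main guarantee (Proposition 11 of their paper) is that BP reaches regret $\delta$ in polynomial time with at most $n_T\lceil\log(2n_T/\delta)\rceil$ queries. We know of no later improvement for decision trees, and of no lower bound.

Recent quantitative work concerns the recovery of the whole utility function. For concave $L$-Lipschitz utilities, bisecting the widest range gives uniform error $O(L\log q/q)$ after $q$ queries [Chen *et al.*, 2026]; see also [Wei *et al.*, 2026] for general lottery comparisons. Such bounds do not improve when the decision is easy. Instance-wise guarantees are known for approximating a monotone function under one fixed measure [Gaillard *et al.*, 2023]. A decision tree, however, defines exponentially many measures, and the relevant ones depend on the unknown utility. Comparison with a smallest certificate is standard in explorable uncertainty, where adversarial lower bounds for selecting a best set have motivated stochastic assumptions [Megow and Schlöter, 2022]. We show that monotonicity allows such a comparison without any stochastic assumption.

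We consider a tree $T$ with $n_T$ decision nodes, chance nodes and leaves. The outcomes at the leaves, together with a worst and a best reference outcome, are numbered $0,\dots,n$ in increasing order, with $2\le n\le n_T+1$. The DM's utility $u$ is an unknown element of
$$\mathcal U=\{v:\ 0=v(0)\le v(1)\le\dots\le v(n)=1\}.$$
Leaf $e$ has outcome $x_e$, and $p_e$ is the product of the probabilities on the path to $e$. For a set $E$ of leaves and a real function $g$ on outcomes, let $f(E,g)=\sum_{e\in E}p_e\,g(x_e)$. A policy $\pi$ is deterministic and is identified with the set of leaves it can reach, so that $f(\pi,u)$ is its expected utility. We also write $f(\ell,g)$ for the expectation of $g$ under a lottery $\ell$. The max regret of $\pi$ over $U\subseteq\mathcal U$ is
$$MR(\pi,U)=\sup_{v\in U}\max_{\pi'}\{f(\pi',v)-f(\pi,v)\}.$$

We use the same queries as BP. The DM compares a sure outcome $x$ with the lottery $(n,\lambda;0,1-\lambda)$, which tells us whether $u(x)\ge\lambda$. Given $\delta\in(0,1/2]$, a policy is *$\delta$-optimal* if $MR(\pi,\{u\})\le\delta$. A procedure is *correct* if it is deterministic and returns a $\delta$-optimal policy for every $u\in\mathcal U$. Its output then has max regret at most $\delta$ over all utilities compatible with the answers. Logarithms are in base 2, and we set
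$$B(n,\delta)=\begin{cases}\delta^{-1}\log(1+n\delta)&\text{if } n\ge1/\delta,\\ n\log(1+1/(n\delta))&\text{otherwise.}\end{cases}$$

We first define two certificate sizes $C\le C^{\rm int}$, which measure the difficulty of an instance (Section 2). We then give a polynomial-time algorithm asking
$$O\big(\min\{B(n,\delta),\ C^{\rm int}\log n\log(1/\delta)\}\big)$$
queries, and a second algorithm asking $\tilde O(\sqrt{C/\delta})$ queries, with $C$ measured at tolerance $\delta/3$ (Section 3). Finally, we prove lower bounds on queries and on computation (Section 4). The upper bound $O(B)$ taken alone is essentially the classical cost of merging two sorted lists [Hwang and Lin, 1972], here the utilities and a grid of step $\delta$. Our contributions are the instance-wise guarantees and the lower bounds. The latter show in particular that choosing a policy can be as hard as learning all of $u$ to accuracy $\delta$.

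## 2 Certifying Near-Optimal Policies

When only bounds $a\le u\le b$ are retained, regret can be bounded leaf by leaf, the leaves common to two policies being cancelled.

**Definition 1.** *The interval regret of $\pi$ is*
$$IR(\pi,a,b)=\max_{\pi'}\{f(\pi'\setminus\pi,b)-f(\pi\setminus\pi',a)\}.$$

Clearly $MR(\pi,U)\le IR(\pi,a,b)$ if $a\le v\le b$ for all $v\in U$. A maximizing $\pi'$ is found by one backward induction, valuing the leaves of $\pi$ by $a$ and all other leaves by $b$. This is the usual worst-case scenario for interval data [Yaman *et al.*, 2001].

Suppose now that the exact value of $u$ is revealed on a set $A\supseteq\{0,n\}$ of outcomes. Let $U_A=\{v\in\mathcal U: v=u\text{ on }A\}$. The least and greatest elements of $U_A$ are
$$L_A(x)=\max\{u(y):y\in A,\,y\le x\},\qquad H_A(x)=\min\{u(y):y\in A,\,y\ge x\}.$$

**Definition 2.** *For $\tau\ge0$, $C(T,u,\tau)$ is the least size of such a set $A$ for which some policy has $MR(\pi,U_A)\le\tau$. Likewise, $C^{\rm int}(T,u,\tau)$ is the least size for which some policy has $IR(\pi,L_A,H_A)\le\tau$.*

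We have $2\le C\le C^{\rm int}\le n+1$. These quantities constrain even procedures tailored to the instance:

**Proposition 1.** *If a correct procedure asks $q$ queries on $(T,u)$, then $q\ge C(T,u,\delta)-2$. If moreover its output satisfies $IR(\pi,a,b)\le\delta$ for bounds $a,b$ implied by the answers, then $q\ge C^{\rm int}(T,u,\delta)-2$.*

*Proof.* Let $A$ consist of $0$, $n$ and the queried outcomes. Every $v\in U_A$ produces the same run, so $MR(\pi,U_A)\le\delta$. Since $L_A,H_A\in U_A$, we also have $a\le L_A$ and $H_A\le b$. Hence $IR(\pi,L_A,H_A)\le IR(\pi,a,b)$. □

Our algorithms maintain a partition of $[0,1]$ into dyadic intervals $[i2^{-j},(i+1)2^{-j})$, the rightmost one being closed. They know the interval $J(x)$ that contains each $u(x)$. The intervals $J(x)$ are called *bands*, and initially the only band is $[0,1]$. We write $a(x)$ and $b(x)$ for the ends of $J(x)$, and $w(x)=|J(x)|$ for its length.

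The $n_J$ outcomes of a band $J$ are consecutive. To *split* $J$ into halves, we locate its midpoint among their utilities by binary search. This takes at least one and at most $\lceil\log(n_J+1)\rceil$ queries. A dyadic interval is *long* if its length exceeds $\delta/90$, and *short* otherwise. Long intervals have $D=\lceil\log(90/\delta)\rceil$ possible lengths.

**Proposition 2.** *Any sequence of splits of long bands uses $O(B(n,\delta))$ queries.*

*Proof.* Let $N=n+1$. The intervals of length $2^{-j}$ contain $N$ outcomes in total. Since $\lceil\log(1+s)\rceil\le2\log(1+s)$ for integers $s\ge0$, concavity bounds the cost of splitting them by $c_j=2^{j+1}\log(1+N/2^j)\le3N$.

For $1\le t\le N$, the terms with $2^j\le t$ add up to at most
$$\sum_{i\ge0}2t\,2^{-i}\big(i+\log(1+N/t)\big)=O(t\log(1+N/t)).$$
If $90/\delta\le N$, take $t=90/\delta$. Otherwise take $t=N$, and bound each of the at most $1+\log(90/(N\delta))$ remaining terms by $3N$. □

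The order of the splits is therefore free, and we use it to adapt to the instance. A dyadic interval $J$ is *near* $A$ if its distance to $u(A)$ is less than $8|J|$. It is *useful* for $A$ if it is near $A$ and long. We cannot recognize useful bands, because the best set $A$ is unknown. It will be enough to compute weights of which they receive a substantial share. Algorithm 1 turns weights into splits, in the manner of pricing algorithms for covering problems [Bar-Yehuda and Even, 1981].

**Algorithm 1: Charge.**

Input: a weight $q_J\ge0$ for each band, positive for some long band.

1. Let $q^*$ be the largest weight of a long band.
2. Add $q_J/q^*$ to the credit of each long band $J$.
3. Split every band whose credit is at least 1. New bands have credit 0.

Each call makes at least one split.

**Proposition 3.** *Fix $A$ and $\rho>0$, and consider successive calls to Charge, starting from zero credits. If in every call the bands useful for $A$ carry at least a fraction $\rho$ of the total weight, then these calls make at most $34|A|D/\rho$ splits.*

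*Proof.* An interval of length $h$ at distance less than $8h$ from a point $y$ has its left end in $(y-9h,y+8h)$. This range contains at most 17 multiples of $h$. Hence there are at most $17|A|D$ useful intervals. Each receives total credit less than 2, so the credit given to all bands is at most $34|A|D/\rho$. Every band that is split has received at least 1. □

## 3 Elicitation with Instance-Wise Guarantees

Algorithm 2 compares a candidate policy with its most dangerous competitor. This choice follows the current solution strategy [Boutilier *et al.*, 2006] and the use of symmetric differences in combinatorial pure exploration [Chen *et al.*, 2014]. Unlike these methods, it charges every band in proportion to its contribution to the uncertainty.

**Algorithm 2: Elicitation with interval regret.**

Input: a tree $T$; a threshold $\delta$. All credits start at 0.

1. Compute a policy $\pi$ maximizing $f(\pi,a)$.
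2. Compute $R=IR(\pi,a,b)$ and a policy $\pi'$ attaining it.
3. If $R\le\delta$, return $\pi$.
4. Call Charge with $q_J=|J|\sum_{e\in\pi\triangle\pi':\,J(x_e)=J}p_e$, and go to line 1.

**Proposition 4.** *Suppose that $IR(\pi^*,L_A,H_A)\le\delta$ for some policy $\pi^*$. Whenever line 4 is reached, the total weight is positive and the bands useful for $A$ carry at least a quarter of it.*

*Proof.* The total weight is $W=f(\pi\triangle\pi',w)$. By the choice of $\pi$,
$$\delta<R=f(\pi',a)-f(\pi,a)+f(\pi'\setminus\pi,w)\le W.$$
Since $a\le u\le b$, we have
$$f(\pi^*,u)-f(\pi,u)\le R\quad\text{and}\quad R\le f(\pi',u)-f(\pi,u)+W.$$
Together these give $f(\pi^*,u)-f(\pi',u)\le W$.

Let $d(x)$ be the distance from $u(x)$ to $u(A)$. Then $H_A\ge u+d$ and $L_A\le u-d$. For every policy $\sigma$, the hypothesis therefore yields
$$\delta\ge f(\sigma\setminus\pi^*,H_A)-f(\pi^*\setminus\sigma,L_A)\ge f(\sigma,u)-f(\pi^*,u)+f(\sigma\triangle\pi^*,d).$$
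Apply this to $\sigma=\pi$ and $\sigma=\pi'$. As $\pi\triangle\pi'\subseteq(\pi\triangle\pi^*)\cup(\pi'\triangle\pi^*)$, we get
$$f(\pi\triangle\pi',d)\le2\delta+R+W\le4W.$$
In a band that is not near $A$ we have $d\ge8w$, so these bands weigh at most $W/2$. Short bands weigh at most $2\delta/90<W/4$. All other bands are useful. □

We can now state our first main result.

**Proposition 5.** *Algorithm 2 is correct. On every instance $(T,u)$, it asks*
$$Q=O\Big(\min\big\{B(n,\delta),\ C^{\rm int}(T,u,\delta)\log n\log(1/\delta)\big\}\Big)$$
*queries and performs $O(n_T(Q+1))$ arithmetic operations.*

*Proof.* On the number of queries: take $A$ attaining $C^{\rm int}(T,u,\delta)$. By Propositions 3 and 4, the algorithm stops after at most $136|A|D$ splits. Each costs at most $\lceil\log(n+2)\rceil$ queries. Proposition 2 gives the other bound. The output is $\delta$-optimal by line 3.

On the time complexity: an iteration consists of two backward inductions and $O(n_T)$ further operations, and every iteration but the last asks a query. Each credit is a sum of at most $Q$ ratios of weights, so bit lengths remain polynomial for rational input. □

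**Example 1.** The gain over BP can be exponential. Let $n=3\lceil1/\delta\rceil$, $u(x)=x/n$ and $y=n/3$. The only decision is between the sure outcome $y$ and a lottery $\ell$. With probability $\delta$, $\ell$ draws a uniform outcome, and otherwise it plays $(n,1/3;0,2/3)$. Thus $|f(\ell,v)-1/3|\le\delta$ for all $v\in\mathcal U$. The set $\{0,y,n\}$ shows that $C^{\rm int}\le3$, so Algorithm 2 asks $O(\log^2(1/\delta))$ queries.

On this tree, BP started from $\mathcal U$ bisects a widest utility range until the minimax regret is at most $\delta$. By induction, the ranges of outcomes $1,\dots,n-1$ remain dyadic, with lengths within a factor 2 of each other. To stop, BP needs an end of the range of $u(y)$ within $2\delta$ of $1/3$. The ends of a dyadic interval of length $h$ are at distance at least $h/3$ from $1/3$. Hence all final ranges have length at most $12\delta$. Every $x/n$ is then within $12\delta$ of $0$, $1$ or a queried probability, which requires $\Omega(1/\delta)$ queries.

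Interval regret does not capture all stochastic dominance between policies, so $C$ may be much smaller than $C^{\rm int}$. To compete with $C$, we change the weights. Let $U=\{v\in\mathcal U:a\le v\le b\}$, and consider the following finite zero-sum game. One player picks a policy $\pi$. The opponent picks a policy $\pi'$ and a vertex $v$ of $U$, and receives $f(\pi',v)-f(\pi,v)$. Fix optimal mixed strategies, and let $\ell_1$ and $\ell_2$ be the lotteries induced by the random policies $\pi$ and $\pi'$ respectively.

These two lotteries need not reveal the uncertainty that affects the policy of the unknown certificate. To control it, we introduce a deliberately over-optimistic utility:
$$z(x)=\max_{y\le x}\{b(y)+4w(y)\}.$$
Let $J^+(x)$ be the band of a maximizing $y$, and let $\ell_3$ be the lottery of a policy maximizing $f(\cdot,z)$. We set
$$q_J=|J|\Big(\Pr_{x\sim\ell_1}[J(x)=J]+\Pr_{x\sim\ell_2}[J(x)=J]+\Pr_{x\sim\ell_3}[J^+(x)=J]\Big).\tag{1}$$

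**Proposition 6.** *If a policy $\pi^*$ satisfies $MR(\pi^*,U_A)\le\delta/3$ and $MR(\pi^*,U)>\delta$, then the bands useful for $A$ have total weight at least $\delta/30$ under (1).*

*Proof.* Call an outcome *marked* if it has the same band as an element of $A$. Let $\bar w$ equal $w$ on marked outcomes and $0$ elsewhere.

Given $v\in U$, replace $v$ by $u$ on the marked outcomes. The result is nondecreasing, because whole bands are replaced and every value stays in the closure of its band. It therefore lies in $U_A$, and it differs from $v$ by at most $\bar w$. Hence, for every $v\in U$ and every lottery $\ell$ induced by a mixture of policies,
$$f(\ell,v)-f(\pi^*,v)\le\delta/3+f(\ell,\bar w)+f(\pi^*,\bar w).\tag{2}$$

Let $\gamma$ be the value of the game. Averaging (2) over the opponent's optimal strategy gives
$$\gamma\le\delta/3+f(\ell_2,\bar w)+f(\pi^*,\bar w).$$
Moreover, $f(\pi',v)-f(\ell_1,v)\le\gamma$ for all $\pi'$ and all $v\in U$. Adding (2) for $\ell_1$ gives
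$$\delta<MR(\pi^*,U)\le\gamma+\delta/3+f(\ell_1,\bar w)+f(\pi^*,\bar w).$$
Therefore
$$\delta/3<f(\ell_1,\bar w)+f(\ell_2,\bar w)+2f(\pi^*,\bar w).\tag{3}$$

We now eliminate $\pi^*$. Define
$$\tilde z(x)=\min\Big\{z(x),\ H_A(x),\ \min_{y\ge x,\ y\text{ marked}}b(y)\Big\},\qquad r=z-\tilde z.$$
The three functions in this minimum are nondecreasing and at least $u$, and $H_A=u$ on $A$. Thus $\tilde z\in U_A$ and $f(\ell_3,\tilde z)\le f(\pi^*,\tilde z)+\delta/3$. Since $f(\pi^*,z)\le f(\ell_3,z)$, we obtain
$$f(\pi^*,r)\le f(\ell_3,r)+\delta/3.$$
We have $r\ge0$ everywhere, and on marked outcomes $z\ge b+4w$ and $\tilde z\le b$. So $r\ge4\bar w$, and (3) implies
$$\delta/6<f(\ell_1,\bar w)+f(\ell_2,\bar w)+\tfrac12f(\ell_3,r).\tag{4}$$

Consider $x$ with $r(x)>0$. Let $s$ be the left end of $J^+(x)$ and $h$ its length. Then
$$s\le a(x)\le\tilde z(x)<z(x)=s+5h,$$
so $r(x)\le5h$. Furthermore, $\tilde z(x)$ equals either $H_A(x)$ or $b(y)$ for a marked $y\ge x$. In both cases $[a(x),\tilde z(x)]$ contains a point of $u(A)$. Hence $J^+(x)$ is near $A$.

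The bands of marked outcomes are also near $A$. The right-hand side of (4) is thus at most $5/2$ times the weight of the near bands, and this weight exceeds $\delta/15$. Short bands weigh at most $3\delta/90$, which leaves at least $\delta/30$. □

When all bands have length at most $1/k$, the weights (1) add up to at most $3/k$. Uniform refinement therefore raises the guaranteed share of the useful bands. Algorithm 3 balances uniform and weighted splits.

**Algorithm 3: Elicitation with exact regret.**

Input: a tree $T$; a threshold $\delta$. Start with $k=1$.

1. Split bands longer than $1/k$ until none remains. Reset all credits to 0. This begins phase $k$.
2. If some policy satisfies $MR(\pi,U)\le\delta$ for the current $U$, return it.
3. Call Charge with weights (1). As soon as Charge has made $k$ splits in this phase, interrupt it, double $k$ and go to line 1.
4. Go to line 2.

This gives our second main result.

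**Proposition 7.** *Algorithm 3 is correct. On every instance $(T,u)$, its number of queries is*
$$O\Big(\min\Big\{B(n,\delta),\ \log n\,\sqrt{C(T,u,\delta/3)\log(1/\delta)/\delta}\Big\}\Big).$$

*Proof.* Take $A$ attaining $C(T,u,\delta/3)$. By Proposition 6, every call to Charge in phase $k$ is well defined and satisfies the hypothesis of Proposition 3 with $\rho=k\delta/90$. A phase that reaches $k$ splits thus satisfies $k\le3060|A|D/(k\delta)$. So the algorithm stops in a phase with $k=O(\sqrt{|A|D/\delta})$, and its output is $\delta$-optimal since $u\in U$.

For this final $k$, line 1 has made fewer than $k$ splits overall and line 3 fewer than $2k$. Each costs $O(\log n)$ queries, which gives the second bound.

If $k\ge1/\delta$, then $w\le\delta$ after line 1, and a policy maximizing $f(\cdot,a)$ passes the test of line 2. Hence $k<2/\delta$ throughout, only long bands are split, and Proposition 2 gives the first bound. □

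## 4 Lower Bounds

We first show that both algorithms are optimal in the worst case.

**Proposition 8.** *For all $n$ and $1/\delta$ larger than an absolute constant, there is a tree with $O(n)$ nodes and at most $n+1$ outcomes with the following property. Any randomized procedure that returns a $\delta$-optimal policy with probability at least $2/3$ for every $u\in\mathcal U$ asks $\Omega(B(n,\delta))$ queries in the worst case.*

*Proof.* Let
$$N=\lfloor(n-1)/3\rfloor,\quad K=\lfloor1/(48\delta)\rfloor,\quad m=\lfloor\min(N,K)/2\rfloor,\quad s=\lfloor\max(N,K)/m\rfloor.$$
We may assume $m\ge96$. We have $s\ge2$ and $m\log s=\Theta(B(n,\delta))$.

A chance node selects one of $m$ decision nodes uniformly. Each node has its own outcomes, ranked below those of the next node. At node $i$, the utility of an outcome is $(i-1)/m$ plus an offset in $[0,1/m]$. The offsets depend on a hidden parameter $\theta=\theta_i\in\{1,\dots,s\}$, as follows.

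- If $N\ge K$, the node has outcomes $t=1,\dots,2s$, with offsets $(\mathbf 1[t\ge\theta]+\mathbf 1[t\ge2s+1-\theta])/(2m)$. Option $j\in\{1,\dots,s\}$ gives $j$ or $2s+1-j$ with equal probability. Its expected offset is $3/(4m)$ if $j=\theta$, and $2/(4m)$ otherwise.
- If $N<K$, the node has three outcomes, with offsets $0$, $(\theta+(-1)^\theta/2)/(2sm)$ and $2\theta/(2sm)$. One option gives the middle outcome. The other gives the two extreme ones with equal probability. Their values differ by $1/(4sm)$, and the sign of the difference is determined by the parity of $\theta$.

In both cases at most $n-1$ outcomes are used besides the references, and three properties hold:

- Each offset is a monotone function of $\theta$.
- There is a unique best option, and every other option loses at least $12\delta$ at that node.
- Consecutive values of $\theta$ have different best options.

Draw the $\theta_i$ independently and uniformly. Consider a deterministic procedure asking at most $q\le(m/2)\log s-2$ queries. By the first property, the parameter vectors producing a given transcript form a product of $m$ integer intervals. A transcript with at least $m/2$ singleton factors has probability at most $s^{-m/2}$. All such transcripts together have probability at most $2^qs^{-m/2}\le1/4$.

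Condition on any other transcript. The $\theta_i$ are independent and uniform in their intervals. At each node whose interval is not a singleton, the returned option is wrong with probability at least $1/3$, by the third property. The number $X$ of wrong options therefore has mean $\mu\ge m/6$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr[X\le m/12]\le4/\mu\le1/4$. When $X>m/12$, the regret is at least $12\delta X/m>\delta$.

The procedure thus succeeds with probability at most $1/2$. Averaging over random choices extends this to randomized procedures. □

We turn to Proposition 7. For $\varphi:\{1,\dots,n\}\to[0,1]$, define the lottery $\ell_\varphi$ by $\Pr[x\ge t]=(n-t+\varphi(t))/n$. These numbers lie in $[0,1]$ and are nonincreasing in $t$, so $\ell_\varphi$ is well defined. Call $v(t)-v(t-1)$ the *increment* of $v$ at *step* $t$. Summation by parts gives
$$f(\ell_\varphi,v)-f(\ell_\psi,v)=\frac1n\sum_{t=1}^n(\varphi(t)-\psi(t))\,(v(t)-v(t-1)).\tag{5}$$
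The next result shows that the square root is optimal, and that some slack between the two tolerances is necessary.

**Proposition 9.** *Let $\delta\le1/128$ and fix a correct procedure.*

*(i) For every integer $1\le c\le1/(64\delta)$, it asks $\Omega(\sqrt{c/\delta})$ queries on some instance with $C(T,u,0)\le2c+2$.*

*(ii) It asks $\Omega(1/\delta)$ queries on some instance with $C(T,u,\delta)\le4$.*

*These instances have two policies and $n=O(1/\delta)$.*

*Proof.* Take an integer $k$ and a number $\kappa$ with $2k\delta<\kappa\le1/4$, and let $n=2k$. The choice is between $\ell_\varphi$, where $\varphi$ is the indicator of the odd steps, and $\ell_\psi$, where $\psi\equiv\kappa$. For $S\subseteq\{1,\dots,k\}$, let $u_S$ have increment $1/k$ at step $2i-1$ if $i\in S$, and at step $2i$ otherwise. By (5), the advantage of $\ell_\varphi$ under $u_S$ is $(|S|/k-\kappa)/(2k)$.

Let $P$ be the set of indices $i$ such that outcome $2i-1$ occurs in the first $\lfloor k/2\rfloor$ queries on $u_\emptyset$. All $u_S$ with $S\cap P=\emptyset$ answer these queries identically. Under $u_\emptyset$, choosing $\ell_\varphi$ loses $\kappa/(2k)>\delta$. When $S$ is the complement of $P$, choosing $\ell_\psi$ loses at least $(1/2-\kappa)/(2k)>\delta$. Hence the procedure asks more than $\lfloor k/2\rfloor$ queries on every $u_S$ with $S\cap P=\emptyset$.

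Take such a set $S$ of size $c\le k/2$, and let $A=\{0,n\}\cup\{2i-2,2i-1:i\in S\}$. Every $v\in U_A$ has total increment at least $c/k$ on the odd steps. So the max regret of $\ell_\varphi$ over $U_A$ is at most $\max\{0,(\kappa-c/k)/(2k)\}$.

For (i), choose $k=\lfloor\frac12\sqrt{c/\delta}\rfloor\ge4c$ and $\kappa=c/k$. For (ii), choose $c=1$, $k=\lfloor1/(16\delta)\rfloor\ge8$ and $\kappa=2k\delta+1/k$. Both choices satisfy $2k\delta<\kappa\le1/4$, and the regret bounds are $0$ and $\delta$ respectively. □

Algorithm 3 solves games of exponential size. Our last result shows that, in polynomial time, a small value of $C$ does not allow any improvement of the exponent of $1/\delta$ achieved by Algorithm 2.

**Proposition 10.** *Let $\alpha\ge0$ and $0<\varepsilon<1$. Unless P = NP, no correct procedure running in time $\mathrm{poly}(n_T,1/\delta)$ asks $O\big((C(T,u,0)\log n)^\alpha\,\delta^{\varepsilon-1}\big)$ queries on all instances.*

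*Proof.* Consider a 3-CNF formula with $m$ clauses and $r\le3m$ variables. Let
$$M=m^{\lceil(\alpha+4)/\varepsilon\rceil},\qquad n=4mM,\qquad\delta=1/(5mrn).$$
Divide the steps into $m$ consecutive groups, each made of $M$ *cells* of four consecutive steps. In each cell of group $j$, the first step is unlabelled and the other three are labelled by the literals of clause $j$. Let $u$ have increment $1/(mM)$ at every unlabelled step.

At the root, the DM may take the lottery $\ell_\psi$ with $\psi\equiv(1-1/(2m))/r$. Otherwise, a variable is drawn uniformly, and the DM chooses one of its two literals. She then receives $\ell_\varphi$, where $\varphi$ is the indicator of the steps labelled by that literal. Policies of this second kind are truth assignments $\sigma$. Let $\mu(\sigma,v)$ be the total increment of $v$ on the steps whose label is true under $\sigma$. By (5),
$$f(\sigma,v)-f(\ell_\psi,v)=\frac{\mu(\sigma,v)-1+1/(2m)}{rn}.\tag{6}$$

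Suppose that the formula is unsatisfiable, and let $A$ consist of the $m+1$ outcomes delimiting the groups. Every $v\in U_A$ has total increment $1/m$ in each group, so $\mu(\sigma,v)\le1-1/m$ for every $\sigma$. Thus $\ell_\psi$ is optimal throughout $U_A$, and $C(T,u,0)\le m+1$. The supposed procedure asks $O(m^{\alpha+3}(\log m)^\alpha M^{1-\varepsilon})$ queries, which is at most $M/4$ for large $m$.

Suppose instead that $\sigma$ satisfies the formula, and that the procedure asks at most $M/4$ queries on $u$. By (6), every assignment has regret at least $1/(2rn)>\delta$ under $u$, so the output is $\ell_\psi$. In each cell whose three interior outcomes were not queried, move the increment to a step that is true under $\sigma$. The resulting utility $v$ gives the same answers, and $\mu(\sigma,v)\ge1-1/(4m)$. Under $v$, the regret of $\ell_\psi$ is at least $1/(4mrn)>\delta$. This contradicts correctness.

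The tree and $1/\delta$ are polynomial in $m$. Simulating the procedure on $u$ and counting its queries would therefore decide 3-SAT in polynomial time. □

## 5 Conclusion

We have shown that the worst-case number of standard gambles needed to find a $\delta$-optimal policy in a decision tree is $\Theta(B(n,\delta))$. An algorithm that uses backward induction and no linear programming attains this bound, and on every instance it is within two logarithmic factors of the smallest interval certificate. Relative to unrestricted certificates at tolerance $\delta/3$, the optimal deterministic guarantee is $\sqrt{C/\delta}$ up to logarithms, and it is out of reach in polynomial time unless P = NP.

These results are theoretical and assume exact answers. The upper bounds apply to every monotone utility, including the splines used by Benabbou and Perny. The certificates and lower bounds refer to the full class $\mathcal U$, so prior knowledge such as concavity or a parametric form may allow fewer queries. Obtaining instance-wise guarantees under such knowledge remains open, as does the question of whether randomized procedures with a small error probability can beat the square root.
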